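\documentclass[twoside]{article}
\usepackage[sc]{mathpazo}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}
\usepackage{titlesec}
\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\roman{subsection}}
\titleformat{\section}[block]{\large\scshape\centering}{\thesection.}{1em}{}
\titleformat{\subsection}[block]{\large}{\thesubsection.}{1em}{}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Reach}{\mathcal{R}}

\title{\bfseries A short proof of approximate multiplicative controllability
for the semilinear wave equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Ouzahra on the wave equation with a
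globally Lipschitz nonlinearity: on the set where the initial displacement is
nonzero, one static multiplicative control can prescribe the velocity,
approximately and in short time, while leaving the displacement almost unchanged.
The proof consists of one estimate in the variation of constants formula and an
orthogonality argument. Neither the data nor the nonlinearity is regularized,
and a boundedness assumption of the original statement is removed. For the
equation with linear damping and a Lipschitz nonlinearity depending only on the
displacement, we deduce that piecewise static controls approximately reach, in
arbitrarily short time, every finite-energy target that vanishes on the common
zero set of the initial displacement and velocity.
\end{abstract}

\noindent{\bf Keywords}: Semilinear wave equation, bilinear control, static
control, small-time approximate controllability.

\section{Introduction}

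Let $\Omega\subset\mathbb{R}^n$, $n\ge1$, be a smooth bounded open set. This
paper deals with the system
\begin{equation}\label{wave}
\left\{
\begin{array}{ll}
w_{tt}=\Delta w+v(x,t)w+f(t,w,w_t) & \hbox{in } \Omega\times(0,T_0),\\
w=0 & \hbox{on } \partial\Omega\times(0,T_0),\\
w(0)=w_1,\quad w_t(0)=w_2 & \hbox{in } \Omega,
\end{array}
\right.
\end{equation}
in which $f$ is globally Lipschitz and the control is the real potential $v$.
The question is which states $(w(T),w_t(T))$ can be approached in the energy
norm.

The study of such problems goes back to Ball, Marsden and Slemrod \cite{bms};
see \cite{kha06,kha10} for the vibrating string and \cite{bea} for local exact
results. Ouzahra \cite[Theorem 1]{ouz} proved that a static control in
$W^{2,\infty}(\Omega)$ brings (\ref{wave}) arbitrarily close to
$(w_1,\theta_2)$ in short time, provided that $\theta_2=w_2$ where $w_1=0$ and
that $(\theta_2-w_2)/w_1$ is bounded elsewhere. This is the theorem that we
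reprove. As in \cite{ouz}, we use the control $v=a(x)/T$ on $(0,T)$, a device
introduced by Khapalov \cite{kha03} for parabolic equations. The work lies in
showing that
\begin{equation}\label{limit}
(w(T),w_t(T))\longrightarrow(w_1,\,w_2+aw_1)\qquad\hbox{as } T\to0^+ .
\end{equation}
In \cite{ouz} the limit comes from a bound in the graph norm of the generator,
obtained by Yosida approximation, after which the nonlinearity (by Bernstein
polynomials), the initial state and the coefficient $a$ are approximated in
turn. For the linear equation on a torus, Pozzoli \cite[Proposition 4]{poz}
derived (\ref{limit}) from a Dyson expansion. The simplest earlier argument that
we know, also for the linear equation on a torus, is that of Beauchard, Perrin
and Pozzoli \cite[Propositions 19 and 20]{bpp}. They take $a\in W^{1,\infty}$,
reduce by density to data in $H^2\times H^1$, apply the generator to a
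comparison trajectory, and conclude by Gronwall's lemma. Their result on the
velocity \cite[Theorem 6]{bpp} already needs no bound on
$(\theta_2-w_2)/w_1$.

Our proof starts from the splitting
\[
\frac aT\,w(t)=\frac{aw_1}{T}+a\,\frac{w(t)-w_1}{T}.
\]
The first term is a known source. The second is bounded in $L^2(\Omega)$ in
terms of the velocity, with no factor $1/T$, so on a short interval it is as
negligible as $f$. This gives (\ref{limit}) in one step, for all finite-energy
data, all bounded $a$ and all Lipschitz $f$. Once the mild solution is known to
exist, we need no regular solutions, no domain of the generator, no series and
no Gronwall lemma.

Section II contains the whole proof of \cite[Theorem 1]{ouz}. Section III is an
application to targets $(\theta_1,\theta_2)$ for the damped equation. It
recovers the two other approximate controllability statements of that paper,
\cite[Theorems 2 and 3]{ouz}, without observability or stabilization; we shall
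see that their assumptions allow only the zero target. The one dimensional exact
controllability results of \cite{ouz} are not reproved here. All references to
\cite{ouz} are to the arXiv version of January 2019.

\section{Partial approximate controllability}

\subsection{Preliminaries}

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and we equip
$H=H_0^1(\Omega)\times L^2(\Omega)$ with the norm
$\|(p,q)\|=(\|\nabla p\|_2^2+\|q\|_2^2)^{1/2}$. The free wave equation defines a
strongly continuous group $S(t)$ of isometries of $H$. Let $0<T_0<\infty$ and
let $f:(0,T_0)\times H\to L^2(\Omega)$ be globally Lipschitz. Then $f$ extends
to $[0,T_0]\times H$, and
\begin{equation}\label{growth}
\|f(t,y)\|_2\le L(1+\|y\|)
\end{equation}
for some constant $L$.

We use the standard well-posedness theorem for Lipschitz perturbations of a
semigroup \cite[Chapter 6, Theorem 1.2]{pazy}: for each static control
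$v\in L^\infty(\Omega)$ and each $y_0=(w_1,w_2)\in H$, there is a unique
$y=(w,w_t)\in C([0,T_0];H)$ such that
\begin{equation}\label{vcf}
y(t)=S(t)y_0+\int_0^tS(t-s)\big(0,\;vw(s)+f(s,y(s))\big)\,ds,
\end{equation}
and $y$ depends continuously on $y_0$. This is the mild solution of
(\ref{wave}). Since the source has zero first component,
\begin{equation}\label{ftc}
w(t)-w_1=\int_0^tw_t(s)\,ds\qquad\hbox{in } L^2(\Omega).
\end{equation}

The following lemma says that a source $\xi/T$ acting during a short time $T$
shifts the state by $\xi$.

\begin{lem}\label{impulse}
Let $u_0,\xi\in H$ and $C>0$. For each small $T>0$, let $u_T\in C([0,T];H)$,
put $M_T=\max_{[0,T]}\|u_T\|$, and suppose that
\begin{equation}\label{hyp}
\Big\|u_T(t)-S(t)u_0-\frac1T\int_0^tS(s)\xi\,ds\Big\|\le CT(1+M_T),
\qquad 0\le t\le T.
\end{equation}
Then $u_T(T)\to u_0+\xi$ as $T\to0^+$.
\end{lem}

\begin{proof}
By (\ref{hyp}), $M_T\le\|u_0\|+\|\xi\|+CT(1+M_T)$. Hence
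$1+M_T\le2(1+\|u_0\|+\|\xi\|)$ when $CT\le1/2$, and the right side of
(\ref{hyp}) tends to $0$. By strong continuity, $S(T)u_0\to u_0$ and
$\frac1T\int_0^TS(s)\xi\,ds\to\xi$.
\end{proof}

\subsection{The main result}

The next statement contains \cite[Theorem 1]{ouz}. It does not assume that
$(\theta_2-w_2)/w_1$ is bounded, and its control belongs to
$C_c^\infty(\Omega)\subset W^{2,\infty}(\Omega)$.

\begin{theorem}\label{main}
Let $y_0=(w_1,w_2)\in H$, and let $\theta_2\in L^2(\Omega)$ satisfy
$\theta_2=w_2$ a.e.\ on $\{w_1=0\}$. For every $\epsilon>0$ there is
$a\in C_c^\infty(\Omega)$ such that, for all sufficiently small $T\in(0,T_0)$,
the solution of (\ref{wave}) with the static control $v=a/T$ satisfies
\[
\|(w(T),w_t(T))-(w_1,\theta_2)\|<\epsilon .
\]
\end{theorem}

\begin{proof}
{\bf Step 1. The limit (\ref{limit}).} Fix $a\in L^\infty(\Omega)$, let $y$ be
the solution with $v=a/T$, and put $M_T=\max_{[0,T]}\|y\|$. Formula (\ref{vcf})
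reads
\[
y(t)-S(t)y_0-\frac1T\int_0^tS(s)(0,aw_1)\,ds
=\int_0^tS(t-s)\Big(0,\;a\,\frac{w(s)-w_1}{T}+f(s,y(s))\Big)ds .
\]
By (\ref{ftc}), $\|w(s)-w_1\|_2\le TM_T$ for $s\le T$. With (\ref{growth}), this
bounds the norm of the right side by $(\|a\|_\infty+L)\,T(1+M_T)$ for $t\le T$.
Lemma \ref{impulse} gives $y(T)\to(w_1,w_2+aw_1)$.

{\bf Step 2. The choice of $a$.} Let $\varphi\in L^2(\Omega)$ be orthogonal to
the subspace $V=\{aw_1:a\in C_c^\infty(\Omega)\}$. The integrable function
$\varphi w_1$ is then zero as a distribution, so $\varphi=0$ a.e.\ on
$\{w_1\ne0\}$. Since $\theta_2-w_2=0$ a.e.\ on the rest of $\Omega$, $\varphi$
is orthogonal to $\theta_2-w_2$. Thus
$\theta_2-w_2\in V^{\perp\perp}=\overline V$. Choose $a\in C_c^\infty(\Omega)$
with $\|w_2+aw_1-\theta_2\|_2<\epsilon$ and apply Step 1.
\end{proof}

\begin{remark}
If $a=\frac{\theta_2-w_2}{w_1}{\bf 1}_{\{w_1\ne0\}}$ is bounded, as in
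\cite{ouz}, then Step 1 alone shows that the explicit control $a/T$ works, and
Step 2 serves only to make the control smooth.
\end{remark}

\begin{remark}
The proof is quantitative. With $\xi=(0,aw_1)$, $C=\|a\|_\infty+L$ and
$CT\le1/2$,
\[
\|y(T)-y_0-\xi\|\le\|S(T)y_0-y_0\|+\max_{0\le s\le T}\|S(s)\xi-\xi\|
+2CT(1+\|y_0\|+\|\xi\|).
\]
If $a\in W^{1,\infty}(\Omega)$ and $y_0$ lies in the domain
$(H^2(\Omega)\cap H_0^1(\Omega))\times H_0^1(\Omega)$ of the generator, then
$\xi$ lies in that domain too, and the right side is $O(T)$. This is the rate
found in \cite{ouz} for such data and $a\in W^{2,\infty}(\Omega)$.
\end{remark}

\section{Global approximate controllability}

We turn to the following autonomous case of (\ref{wave}):
\begin{equation}\label{damped}
\left\{
\begin{array}{ll}
w_{tt}=\Delta w+v(x,t)w-h(x)w_t+f(w) & \hbox{in } \Omega\times(0,\infty),\\
w=0 & \hbox{on } \partial\Omega\times(0,\infty),\\
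w(0)=w_1,\quad w_t(0)=w_2 & \hbox{in } \Omega.
\end{array}
\right.
\end{equation}
From now on $f:L^2(\Omega)\to L^2(\Omega)$ is globally Lipschitz, and
$h\in L^\infty(\Omega)$ may have any sign.

\subsection{Preliminaries}

For $y=(p,q)\in H$ we put $Z(y)=\{p=0\}\cap\{q=0\}$, a set defined up to measure
zero. For $\delta>0$, let $\Reach_\delta(y_0)$ be the closure in $H$ of the set
of states that (\ref{damped}) reaches from $y_0$ at times $T\in(0,\delta)$, by
applying finitely many static controls in $C_c^\infty(\Omega)$ one after another.
We have
\begin{equation}\label{concat}
y_1\in\Reach_\delta(y_0),\quad y_2\in\Reach_{\delta'}(y_1)
\quad\Longrightarrow\quad y_2\in\Reach_{\delta+\delta'}(y_0).
\end{equation}
Indeed, by continuous dependence, a control that takes $y_1$ into a given open
neighborhood of $y_2$ does the same for all states near $y_1$.

We also use absolute continuity in the following form.

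\begin{lem}\label{ac}
Let $\rho,\sigma\in L^1(\Omega)$ be nonnegative, with $\sigma=0$ a.e.\ on
$\{\rho=0\}$. If measurable sets $E_k$ satisfy $\int_{E_k}\rho\to0$, then
$\int_{E_k}\sigma\to0$.
\end{lem}

\begin{proof}
In the inequality
$\int_{E_k}\sigma\le m\int_{E_k}\rho+\int_{\{\sigma>m\rho\}}\sigma$, let
$k\to\infty$ and then $m\to\infty$.
\end{proof}

If we wait a moment before applying Theorem \ref{main}, the velocity can also be
prescribed where $w_1=0$ and $w_2\ne0$.

\begin{lem}\label{wait}
Let $y_0=(w_1,w_2)\in H$, and let $q\in L^2(\Omega)$ vanish a.e.\ on $Z(y_0)$.
Then $(w_1,q)\in\Reach_\delta(y_0)$ for every $\delta>0$.
\end{lem}

\begin{proof}
Let $y=(w,w_t)$ be the solution with $v=0$. By (\ref{ftc}),
$w\in H^1(\Omega\times(0,1))$. The gradient of an $H^1$ function vanishes a.e.\
on each of its level sets \cite[Lemma 7.7]{gt}, so $w_t=0$ a.e.\ on $\{w=0\}$.
By Fubini's theorem there are times $t_k\to0$ in $(0,\delta/2)$ such that
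$w_t(t_k)=0$ a.e.\ on $E_k=\{w(t_k)=0\}$. Theorem \ref{main}, applied to the
initial state $y(t_k)$, and (\ref{concat}) give
\[
\big(w(t_k),\,q{\bf 1}_{\Omega\setminus E_k}\big)\in\Reach_\delta(y_0).
\]
Moreover,
\[
\int_{E_k}(w_1^2+w_2^2)\le\|w(t_k)-w_1\|_2^2+\|w_t(t_k)-w_2\|_2^2\to0,
\]
so $\int_{E_k}q^2\to0$ by Lemma \ref{ac}. The states above therefore converge in
$H$ to $(w_1,q)$.
\end{proof}

\subsection{Full target states}

We change the velocity, let it carry the displacement to its target, and change
the velocity again. This scheme is due to Pozzoli \cite{poz}, and it was
developed in \cite{bpp}, where the role of $Z(y_0)$ is identified. Those papers
treat the linear equation on a torus, with controls restricted to finitely many
Fourier modes, so our result does not contain theirs. In \cite[Theorem 7]{bpp},
either $w_1\ne0$ a.e., or $Z(y_0)$ is a null set and $w_2\in H^1$. Here Lemma
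\ref{wait} makes additional regularity of $w_2$ unnecessary.

\begin{theorem}\label{global}
Let $y_0=(w_1,w_2)\in H$, and let $\theta=(\theta_1,\theta_2)\in H$ vanish a.e.\
on $Z(y_0)$. Then, for the system (\ref{damped}), $\theta\in\Reach_\delta(y_0)$
for every $\delta>0$.
\end{theorem}

\begin{proof}
Put $g=\theta_1-w_1\in H_0^1(\Omega)$ and $u_0=(w_1,\theta_2+hg)$, and let
$0<\tau<\delta/3$.

{\bf Step 1.} Both $g$ and $\theta_2$ vanish a.e.\ on $Z(y_0)$, so
$u_0+(0,g/\tau)\in\Reach_{\delta/3}(y_0)$ by Lemma \ref{wait}.

{\bf Step 2.} Let $y_\tau$ be the solution with $v=0$ that starts from
$u_0+(0,g/\tau)$, and put $u_\tau=y_\tau-(0,g/\tau)$. Let $F(p,q)=(0,f(p)-hq)$.
Then $\|F(u)\|\le C(1+\|u\|)$ on $H$ for some constant $C$, and
$F(y_\tau)=F(u_\tau)-(0,hg)/\tau$. The generator of $S$ maps $(0,g)$ to $(g,0)$,
whence $S(t)(0,g)-(0,g)=\int_0^tS(s)(g,0)\,ds$. Thus (\ref{vcf}) becomes
\[
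u_\tau(t)-S(t)u_0-\frac1\tau\int_0^tS(s)(g,-hg)\,ds
=\int_0^tS(t-s)F(u_\tau(s))\,ds .
\]
By Lemma \ref{impulse},
\[
(p_\tau,q_\tau):=u_\tau(\tau)\longrightarrow u_0+(g,-hg)=\theta
\qquad\hbox{as } \tau\to0^+ .
\]

{\bf Step 3.} Let $E_\tau=Z(y_\tau(\tau))$, where
$y_\tau(\tau)=(p_\tau,q_\tau+g/\tau)$. Lemma \ref{wait}, applied to this state,
and (\ref{concat}) give
\[
\big(p_\tau,\,\theta_2{\bf 1}_{\Omega\setminus E_\tau}\big)\in\Reach_\delta(y_0).
\]
Since $\Reach_\delta(y_0)$ is closed, it remains to check that
$\int_{E_\tau}\theta_2^2\to0$. On $E_\tau$ we have $g=-\tau q_\tau$. Hence
$q_\tau=0$ on $E_\tau\cap\{g=0\}$, and
\[
\int_{E_\tau\cap\{g=0\}}\theta_2^2\le\|\theta_2-q_\tau\|_2^2\to0,
\qquad
\int_{E_\tau}g^2\le\tau^2\|q_\tau\|_2^2\to0 .
\]
By the second limit and Lemma \ref{ac}, with $\rho=g^2$ and
$\sigma=\theta_2^2{\bf 1}_{\{g\ne0\}}$, the integral of $\theta_2^2$ over
$E_\tau\cap\{g\ne0\}$ also tends to $0$.
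\end{proof}

In particular, $\Reach_\delta(y_0)=H$ when $Z(y_0)$ is a null set, and
$(0,0)\in\Reach_\delta(y_0)$ for every $y_0\in H$. The last fact yields
\cite[Theorems 2 and 3]{ouz}. Of the four assumptions
$(\mathcal P_1)$--$(\mathcal P_4)$ made there, we keep only the two stated
below. The observability inequality $(\mathcal P_2)$ is not used.

\begin{cor}\label{old}
Let $\theta_1\in H_0^1(\Omega)\cap H^2(\Omega)$, let $\theta_2\in L^2(\Omega)$
vanish a.e.\ on $\{\theta_1=0\}$, and put
$b=-\frac{\Delta\theta_1+f(\theta_1)}{\theta_1}{\bf 1}_{\{\theta_1\ne0\}}$.
Assume that
\[
(\mathcal P_1)\quad b\in L^\infty(\Omega),\qquad\qquad
(\mathcal P_3)\quad \langle f(z)+bz,z\rangle_{L^2(\Omega)}\le0
\ \hbox{ for all } z\in L^2(\Omega).
\]
Then $\theta_1=\theta_2=0$, and $(\theta_1,\theta_2)\in\Reach_\delta(y_0)$ for
every $y_0\in H$ and every $\delta>0$.
\end{cor}

\begin{proof}
By the definition of $b$, we have
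$(f(\theta_1)+b\theta_1)\theta_1=-\theta_1\Delta\theta_1$ a.e.\ in $\Omega$. So
$(\mathcal P_3)$ with $z=\theta_1$ gives $\|\nabla\theta_1\|_2^2\le0$. Hence
$\theta_1=0$, then $\theta_2=0$, and Theorem \ref{global} applies.
\end{proof}

\begin{remark}
If $f(0)=0$, the zero state stays at rest under every control. The condition on
$Z(y_0)$ therefore cannot simply be deleted from Theorem \ref{global}, and in
this case no nonzero target is approximately reachable from every initial state.
On the other hand, suppose that $(\theta_1,0)$ is approximately reachable from
$y_0$, by any method and in any time. Then Theorem \ref{main} and continuous
dependence give the same for $(\theta_1,\theta_2)$, for every
$\theta_2\in L^2(\Omega)$ that vanishes a.e.\ on $\{\theta_1=0\}$.
\end{remark}

\begin{remark}
By Corollary \ref{old}, the assumptions of the exact controllability statement
\cite[Theorem 4]{ouz} cannot be met: they include $(\mathcal P_1)$,
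$(\mathcal P_3)$ and $\theta_1\ne0$ on a nonempty open set. The undamped result
\cite[Theorem 6]{ouz} assumes instead that $(\theta_1,0)$ is approximately
reachable in short time. Theorem \ref{global} verifies that assumption whenever
$\theta_1=0$ a.e.\ on $Z(y_0)$.
\end{remark}

\subsection{Example}

Consider (\ref{damped}) on $\Omega=(0,1)$ with $f(w)=-\sin w$ and any bounded
$h$. From $y_0=(\sin\pi x,0)$, Theorem \ref{main} approximately reaches
$(\sin\pi x,1)$ with one static control, although the quotient $1/\sin\pi x$ is
unbounded. From $y_0=(0,1)$, the only target allowed by Theorem \ref{main} is
$y_0$ itself. But $Z(y_0)$ is empty, so by Theorem \ref{global} every state of
$H$ is approximately reachable in arbitrarily short time.

\end{document}
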